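\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\title{Upper Bounds on the Capacity of $L$-Layer $N$-Relay Symmetric Gaussian Networks, Tight Within a Constant for Strong Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thakor and Abbas bounded the capacity of the symmetric Gaussian network with two layers of $N$ relays by relaxing the cut-set bound. They asked for an extension to more layers and for the gap to achievable rates. We consider $L$ layers, with gains that may change from hop to hop, and prove an explicit upper bound that accounts for the accumulation of noise. If the first gain is at least $1$ and the others are at least $1/N$, the bound is achievable within an absolute constant, independent of $L$, $N$ and the gains. No upper limit is placed on the gains. In this class the largest gap between the cut-set bound and capacity is $\frac12\log\min\{L,\log N\}+O(1)$. For two layers and all gains, we tighten the bounds of Thakor and Abbas to within $2.41$ bits of capacity. If the three hops are balanced, and their strength and $N$ tend to infinity, capacity is $\frac12\log 3+o(1)$ below the cut-set bound.
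\end{abstract}

\section{Introduction}
Few Gaussian relay networks have a known capacity, so one looks for approximations that stay accurate as the network grows. For the symmetric $N$-relay version of the parallel relay network of Schein and Gallager \cite{SG}, Niesen and Diggavi \cite{ND} found the capacity within $1.8$ bits for all $N$. Thakor and Abbas \cite{TA} extended that cut-set analysis to two layers of relays. They left open the case of $L$ layers and the gap to achievable rates.

General approximations \cite{ADT,NNC} have a gap linear in the number of nodes. This cannot be avoided for arbitrary topologies, either by the cut-set bound \cite{CO,WO} or by any computable estimate \cite{Wy}. For certain layered networks, Kolte, \"Ozg\"ur and El Gamal \cite{KOE} obtained a gap logarithmic in the depth. Agnihotri, Jaggi and Chen \cite{AJC} optimized amplify-and-forward (AF) for the symmetric networks studied here. Converses stronger than the cut-set bound are known for the relay channel \cite{WBO,BWO,EGN} and for the primitive diamond channel (see \cite{GLL}), but they do not describe how losses build up over many layers.

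In this paper we determine that build-up. Let $r_1,\dots,r_{L+1}$ be the power gains of the hops, and put
\begin{equation}\label{eq:P}
P_1=r_1,\qquad P_\ell=N^2r_\ell\ \ (2\le\ell\le L),\qquad P_{L+1}=Nr_{L+1},\qquad \nu=\log N .
\end{equation}
The cut at hop $\ell$ has value $\frac12\log(1+NP_\ell)$. Call $\gamma>0$ \emph{admissible} if every set $\mathcal I$ of consecutive hops satisfies
\begin{equation}\label{eq:adm}
\sum_{\ell\in \mathcal I}\frac{\gamma}{P_\ell}\le 1+\frac1\nu\sum_{\ell\in \mathcal I}u_\ell(\gamma),
\qquad u_\ell(\gamma)=\log\Bigl(e+\frac{P_\ell}{\gamma\nu}\Bigr).
\end{equation}
The admissible values form an interval $(0,\gamma^*]$. The left side of \eqref{eq:adm} measures the noise added along $\mathcal I$. The sum on the right measures how much of the signal can be cleaned using spare rate. Our main result is that the capacity satisfies
\begin{equation}\label{eq:main}
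C=\tfrac12\log(N\gamma^*)+O(1)\qquad\text{if } r_1\ge1\text{ and }r_2,\dots,r_{L+1}\ge 1/N,
\end{equation}
with an absolute constant. The upper bound needs only $P_\ell\ge1$ for all $\ell$.

The difficulty is that the gains may be arbitrarily large. Relays can then quantize, hash and compute lattice sums, and their power constraints say little about the functions they use. We show that any layer nevertheless acts on the fine part of its input as a linear map, outside an exceptional subspace. Each exceptional dimension wastes order $\log N$ nats on the next hop.

Section II gives the model and the earlier bounds. Section III derives the upper bounds, Section IV compares them with achievable rates, and Section V concludes. The linearization of a layer is proved in the appendices.

\section{Network Model}
There are $L\ge1$ layers of $N\ge2$ relays. Over a block of length $n$,
\[
Y_{1j}=\sqrt{r_1}X_0+Z_{1j},\qquad Y_{\ell j}=\sqrt{r_\ell}\sum_{i=1}^N X_{\ell-1,i}+Z_{\ell j},\qquad Y_{L+1}=\sqrt{r_{L+1}}\sum_{i=1}^NX_{Li}+Z_{L+1}.
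\]
The noises are independent $\cN(0,I_n)$ vectors. The word $X_0$ is a function of the message $V$, each $X_{\ell j}$ is a function of $Y_{\ell j}$, and every word has expected energy at most $n$. As in \cite{ND,TA}, relays operate on whole blocks. Logarithms are natural unless bits are specified. By Fano's inequality it suffices to bound $I(V;Y_{L+1})/n$ for large $n$.

Write $Y_{\ell j}=S_\ell+Z_{\ell j}$ and $Y_{L+1}=\sqrt N S_{L+1}+Z_{L+1}$. By \eqref{eq:P},
\[
S_{\ell+1}=\frac1N\sum_jf_{\ell j}(Y_{\ell j}),\qquad \E|f_{\ell j}|^2\le nP_{\ell+1},
\]
where $f_{\ell j}$ is the rescaled relay function. Put $x_\ell=\sqrt NS_\ell$, $y_\ell=N^{-1/2}\sum_jY_{\ell j}$ and $y_{L+1}=Y_{L+1}$. Then $y_\ell-x_\ell$ is standard Gaussian noise, $y_\ell$ is a sufficient statistic of layer $\ell$, and $\E|x_\ell|^2\le nNP_\ell$. Let $P_{\min}=\min_\ell P_\ell$.

For $N$ unit-power variables with common correlation $\rho$, the linear estimation error of their sum from $k$ of them is \cite[Lemma 7]{ND}
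\[
\psi(N-k,\rho)=\frac{(N-k)(1-\rho)(1+(N-1)\rho)}{1+(k-1)\rho}.
\]
Let $\Psi(k)=\sup_{0\le\rho<1}\psi(N-k,\rho)$. The result we improve is the following.

\begin{theorem}[Theorem 2 of \cite{TA}]\label{th:TA}
For $L=2$ and a minimizing cut with $k_1,k_2$ relays on the destination side,
\[
2C\le\log(1+k_1r_1)+k_2\log(1+r_2\Psi(k_1))+\log(1+r_3\Psi(k_2)).
\]
If $k_2\ge1$, the middle term may be replaced by $(k_2-1)\log2+\log(1+r_2\Psi(k_1))$.
\end{theorem}

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $|v|_A^2=v^TAv$. The letter $K$ denotes absolute constants. Newly introduced vectors $w,W$ (with any decoration) are independent standard Gaussians unless stated otherwise. We use four standard facts.
\begin{itemize}
\item[(F1)] $\frac{d}{ds}I(U;\sqrt sU+W)=\frac12\E|U-\E[U\mid\sqrt sU+W]|^2$ \cite{GSV}. In particular, $I(U;\sqrt sU+W\mid O)\le\frac s2\E|U-\E[U\mid O]|^2$ if $W$ is independent of $(U,O)$.
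\item[(F2)] A law $\mu$ can be coupled to $\cN(0,I)$ with mean square distance at most $2D(\mu\|\cN(0,I))$ \cite{Tal}. Hence $\E|\E[Z\mid O]|^2\le2I(Z;O)$ for standard Gaussian $Z$.
\item[(F3)] $h(J^{-1/2}\sum_{i\le J}U_i)\ge J^{-1}\sum_ih(U_i)$ for independent $U_i$, by the entropy power inequality \cite{CT}.
\item[(F4)] $\E_{\mathsf P}X\le D(\mathsf P\|\mathsf P')+\log\E_{\mathsf P'}e^X$ (the Gibbs variational inequality).
\end{itemize}

\section{Upper bounds on the capacity of $L$-layer $N$-relay Gaussian networks}

\subsection{A bound for all gains}
Choose $k_\ell$ relays in layer $\ell$ and let $O_\ell$ be their observations. Put $O_{L+1}=Y_{L+1}$ and $k_{L+1}=1$. Then
\[
I(V;Y_{L+1})\le\sum_\ell I(S_\ell;O_\ell\mid O_1,\dots,O_{\ell-1})\le\frac n2\log(1+k_1r_1)+\frac n2\sum_{\ell=1}^L\log(1+k_{\ell+1}r_{\ell+1}\epsilon_\ell),
\]
where $n\epsilon_\ell$ is the mean square error of any estimate of $\sum_jX_{\ell j}$ from $O_\ell$.

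Use a multiple of the sum of the chosen relays' words. Averaging the error over the choice of relays replaces their Gram matrix by one with constant diagonal, at most $1$, and a common correlation $\rho$. For $0\le\rho\le1$ the best multiple gives at most $\Psi(k_\ell)$. For $\rho<0$ the multiple $1$ gives at most $N-k_\ell\le\Psi(k_\ell)$. Some choice does as well as the average, which proves the following.

\begin{theorem}\label{th:cut}
For all gains and all $k_1,\dots,k_L\in\{0,\dots,N\}$, with $k_{L+1}=1$,
\[
2C\le\log(1+k_1r_1)+\sum_{\ell=1}^L\log\bigl(1+k_{\ell+1}r_{\ell+1}\Psi(k_\ell)\bigr).
\]
\end{theorem}

For $L=2$ this implies both bounds of Theorem \ref{th:TA}, since $1+kx\le\min\{(1+x)^k,2^{k-1}(1+x)\}$ for integers $k\ge1$. It is still of cut-set type. The rest of this section goes beyond cuts.

\subsection{Linearizing one layer}
Let $N$ be large and $q=\lfloor N^{1/240}\rfloor$. By adding fewer than $\sqrt N$ silent relays to each layer, we may assume that $q^{115}$ divides $N$. This multiplies $N$ and each $P_\ell$ by $1+O(N^{-1/2})$. It increases $\gamma^*$ by at most a bounded factor, by the monotonicity and homogeneity of \eqref{eq:adm}. We take $n$ large in terms of $N$.

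Consider one layer, with input $x=\sqrt NS$, statistic $y$ and output $x'=N^{-1/2}\sum_jf_j(Y_j)$. We assume only that $x$ and the $f_j(Y_j)$ are square integrable.

\begin{lemma}\label{lem:lin}
Let $g=x+qw$. There are an orthogonal projection $\Pi$ and a matrix $M=M\Pi^\perp$ with $\|M\|\le2q^6$, both functions of $g$, and a kernel $\mathsf K$ with the following properties. For $0<\theta\le1$ put
\[
g'=x+(\sqrt\theta\,\Pi+q\Pi^\perp)w',\qquad \hat y=\Pi^\perp(y+q^{-2}W),\qquad R=x'+q^{-2}W'-M\hat y .
\]
Then
\begin{align}
\E\, D\bigl(\mathsf P_{R,\hat y\mid x,g}\,\big\|\,\mathsf K(\cdot\mid g,g')\otimes\cN(\Pi^\perp x,\Pi^\perp)\bigr)&\le Kn(\theta+1/q),\label{eq:linA}\\
\E[\rank\Pi]\log q&\le2I(x';x'+qW\mid x)+Kn.\label{eq:linB}
\end{align}
\end{lemma}

The proof is in Appendices \ref{ap:clt}--\ref{ap:rank}. By \eqref{eq:linA}, the output is nearly $M\hat y$ plus a term that can be simulated from $(g,g')$. These observations are coarse except on the range of $\Pi$. By \eqref{eq:linB}, each dimension of that range is paid for in forwarded noise entropy.

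\subsection{From one layer to the network}
\begin{lemma}\label{lem:net}
Let $1\le L\le\nu$, let all $P_\ell\ge1$, and suppose $\frac n2\log(N\gamma)\le I(x_1;y_{L+1})$. There are $t_1,\dots,t_{L+1}\in[0,2]$ such that, for every $\theta\in[1/q,1]$, some $\kappa_1,\dots,\kappa_{L+1}>0$ satisfy
\begin{align}
\gamma/P_a&\le\bigl(1+K\sqrt{\theta+L/q}\bigr)\kappa_a,\label{eq:n1}\\
\gamma/P_a&\le K\kappa_a\,q^{-t_a/45},\label{eq:n2}\\
\textstyle\sum_a\kappa_a&\le1+K\bigl(\sqrt{t/\theta}+t/\theta\bigr),\qquad t=Lq^{-1/2}+\textstyle\sum_at_a.\label{eq:n3}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a nearby linear system.} Fix a hop $a$. Apply Lemma \ref{lem:lin} at each layer $\ell$, with parameter $\theta_\ell=\theta$ if $\ell=a$ and $\theta_\ell=1/q$ otherwise. Define observations $o_\ell=(g_\ell,g'_\ell,R_\ell)$ and $o_{L+1}=y_{L+1}$. Define states $\tilde x_1=x_1$ and $\tilde x_{\ell+1}=M_\ell\hat y_\ell+R_\ell$. Let $\mathsf P$ be the joint law of $x_1$, the $o_\ell$ and the $\hat y_\ell$.

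Define $\tilde{\mathsf P}$ with the same law of $x_1$. It generates $g_\ell,g'_\ell$ and $y_{L+1}$ from the states $\tilde x_\ell$ in place of $x_\ell$. It draws $(R_\ell,\hat y_\ell)$ from the product law in \eqref{eq:linA}, again using $\tilde x_\ell$.

Under $\mathsf P$, for $\ell\ge2$, the difference $\tilde x_\ell-x_\ell=q^{-2}W'_{\ell-1}$ is independent of $x_\ell$ and of the variables of layer $\ell$. The Gaussian kernels have precision $O(q)$, so moving their centres from $x_\ell$ to $\tilde x_\ell$ adds $O(nq^{-3})$ to the expected log-likelihood ratio. The chain rule, convexity and \eqref{eq:linA} give
\begin{equation}\label{eq:D}
D:=D(\mathsf P\|\tilde{\mathsf P})\le Kn(\theta+L/q)\le Kn .
\end{equation}

The factors $\mathsf K(R_\ell\mid g_\ell,g'_\ell)$ do not involve the states, and $\Pi_\ell,M_\ell$ are functions of the observations. So posteriors and likelihood ratios for the states under $\tilde{\mathsf P}$ are those of the \emph{frozen} Gaussian system
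\[
\tilde x_{\ell+1}=M_\ell(\tilde x_\ell+z_\ell)+R_\ell,\qquad\text{with observations }\ \tilde x_\ell+\Lambda_\ell^{-1/2}w_\ell .
\]
Here $x_1$ and the realized $\Pi_\ell,M_\ell,R_\ell$ are treated as constants, and the $z_\ell$ are independent standard Gaussians. The precisions are $\Lambda_\ell=q^{-2}I+\theta_\ell^{-1}\Pi_\ell+q^{-2}\Pi_\ell^\perp$ and $\Lambda_{L+1}=I$.

Call the frozen system with all $\theta_\ell=1/q$ the \emph{base} system. Let $\Sigma_\ell$ be its covariance of $\tilde x_\ell$ given the earlier observations. Then $\Sigma_\ell\preceq4q^{12}(q^2+1)I\preceq q^{15}I$. Let $d_\ell$ count the eigenvalues of $\Sigma_\ell$ above $q$, and set
\[
\delta_\ell=\E d_\ell/n,\qquad\pi_\ell=\E[\rank\Pi_\ell]/n,\qquad\pi_0=0,\qquad t_\ell=\delta_\ell+\pi_{\ell-1}.
\]
These numbers do not depend on $a$ or $\theta$. Under $\tilde{\mathsf P}$, the law of $\tilde x_a$ given $(x_1,o_{<a})$ is $\cN(\mu_a,\Sigma_a)$ for some $\mu_a$. Applying (F4) to $\frac14|\tilde x_a-\mu_a|^2_{(I+\Sigma_a)^{-1}}$ gives
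\begin{equation}\label{eq:mu}
\E_{\mathsf P}|x_a-\mu_a|^2_{(I+\Sigma_a)^{-1}}\le Kn,\qquad\text{and hence}\qquad\E_{\mathsf P}|\mu_a|^2\le(1+K/q)\,nNP_a .
\end{equation}

\emph{Step 2: a budget for Fisher information.} In the frozen system, let $F_a$ be the Fisher information matrix of all observations for a shift of $\tilde x_a$. Let $F'_a\preceq F_a$ be the same without the last observation. Data processing gives $\Sigma_a^{1/2}F_a\Sigma_a^{1/2}\preceq I$. Thus at least $d_a$ eigenvalues of $F_a$ are at most $1/q$.

For $a\le L$, shifting $\tilde x_a$ by $\Delta$ has the same effect as shifting $(z_a,w_a)$ by $(\Delta,\Lambda_a^{1/2}\Delta)$. The score is therefore the conditional mean of $z_a+\Lambda_a^{1/2}w_a$ given the observations. For $a=L+1$ it is the conditional mean of $z_{L+1}:=w_{L+1}$. The conditional mean of $z_a$ can only gain energy if we pass to the base system, whose observations are finer.

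The normalized innovations of the base system are orthonormal. The projection of the $\ell$th one on the span of $z_1,\dots,z_{L+1}$ has energy at most $n$ for $\ell=L+1$. For $\ell\le L$ its energy is at most
\[
\tr\Sigma_\ell(\Sigma_\ell+\Lambda_\ell^{-1})^{-1}\le d_\ell+\rank\Pi_\ell+2n/q ,
\]
because all but $d_\ell+\rank\Pi_\ell$ eigenvalues of $\Lambda_\ell^{1/2}\Sigma_\ell\Lambda_\ell^{1/2}$ are at most $q\cdot2q^{-2}$. Let $\tau$ be the sum of the right sides over $\ell\le L$, so that $\E\tau\le2nt$. With $\theta_a=\theta$ we also have $\sum_{a\le L}\tr\Lambda_a\le\tau/\theta$. The triangle inequality now gives
\begin{equation}\label{eq:budget}
\sum_a\tr F_a\le\bigl(\sqrt n+2\sqrt{\tau/\theta}\bigr)^2,\qquad\sum_a\tr F'_a\le4\tau/\theta .
\end{equation}
Put $H_a=3I/N+F_a+2F'_a$ and $\kappa_a=q^{-1/2}+\E\tr H_a/n$. Then \eqref{eq:budget} implies \eqref{eq:n3}.

\emph{Step 3: Fisher information limits the rate.} Write $\Xi=NP_a$. Let $\mathsf R$ be the law of $o_{\ge a}$ when the kernels of $\tilde{\mathsf P}$ are started from $\tilde x_a\sim\cN(0,(\Xi+q^{15})I)$. It does not depend on $(x_1,o_{<a})$, so
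\begin{equation}\label{eq:dual}
I(x_1,o_{<a};o_{\ge a})\le D+\E_{\mathsf P}\log\frac{d\tilde{\mathsf P}(o_{\ge a}\mid x_1,o_{<a})}{d\mathsf R}.
\end{equation}
Let $\Theta=(\Xi+q^{15})I-\Sigma_a$, so that $\Xi I\preceq\Theta\preceq(1+1/q)\Xi I$. The starting law of $\mathsf R$ is the mixture of $\cN(\mu_a+\Delta,\Sigma_a)$ over $\Delta\sim\cN(-\mu_a,\Theta)$. A shift $\Delta$ multiplies the likelihood by $\exp(b^T\Delta-\frac12\Delta^TF_a\Delta)$, where $b$ is the score. Integrating over $\Delta$ shows that twice the logarithm in \eqref{eq:dual} equals
\begin{equation}\label{eq:llr}
\log\det(I+\Theta F_a)+|\mu_a|^2_{\Theta^{-1}}-|b-\Theta^{-1}\mu_a|^2_{(F_a+\Theta^{-1})^{-1}} .
\end{equation}

The last normalized innovation $u$ contributes $B^Tu$ to $b$, where $B^TB=F_a-F'_a$. The subtracted term is thus at least $|c+Au|^2$, with $A=(F_a+I/\Xi)^{-1/2}B^T$ and $\|A\|\le1$. Both $c$ and $A$ are determined by $(x_1,o_{\le L})$. Given these, $u$ is standard Gaussian under $\tilde{\mathsf P}$. So for $\lambda>0$ the conditional mean of $e^{-\lambda|c+Au|^2}$ is at most
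\[
\det(I+2\lambda A^TA)^{-1/2}\le\exp(-\lambda\tr A^TA+\lambda^2n).
\]
By (F4), optimized over $\lambda$, we get $\E_{\mathsf P}|c+Au|^2\ge\E_{\mathsf P}\tr A^TA-2\sqrt{nD}$.

Next, $n-\tr A^TA=\tr(I+\Xi F_a)^{-1}(I+\Xi F'_a)$. This matrix has eigenvalues in $[0,1]$, where $x\le\log(1+2x)$. Hence
\[
\log\det(I+\Xi F_a)+n-\tr A^TA\le\log\det\bigl(3I+\Xi(F_a+2F'_a)\bigr)\le\log\det(\Xi H_a).
\]
At least $d_a$ eigenvalues of $H_a/\kappa_a$ are at most $6q^{-1/2}$. For these, $\log x\le x-1-\frac13\log q$ when $q$ is large. For the others, $\log x\le x-1$. Thus $\E\log\det H_a\le n\log\kappa_a-\frac n3\delta_a\log q$.

The left side of \eqref{eq:dual} is at least $\frac n2\log(N\gamma)+\mathcal J$, where $\mathcal J=I(o_{<a};o_{\ge a}\mid x_1)\ge0$. Combining these estimates with \eqref{eq:D} and \eqref{eq:mu} gives
\begin{equation}\label{eq:master}
\log\frac{\gamma}{P_a\kappa_a}\le K\sqrt{\theta+L/q}-\frac{\delta_a}3\log q-\frac{2\mathcal J}n .
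\end{equation}
This proves \eqref{eq:n1}.

\emph{Step 4: the cost of the exceptional subspace.} Let $a\ge2$. Adding noise to $o_a$ produces $g''=x_a+qW$, with $W$ independent of $x_a$ and the past. Therefore
\[
\mathcal J\ge I(x_a;g''\mid x_1)-I(x_a;g''\mid x_1,o_{<a}).
\]
The first term is at least $I(x_a;g''\mid x_{a-1})\ge\frac n2\pi_{a-1}\log q-Kn$, by \eqref{eq:linB}. In the second, bound the entropy of $g''$ by its cross-entropy with $\cN(\mu_a,q^2I+\Sigma_a)$. By \eqref{eq:mu} that term is at most
\[
\tfrac12\E\log\det(I+q^{-2}\Sigma_a)+Kn\le7n\delta_a\log q+Kn .
\]
Since $\mathcal J\ge\mathcal J/45$, we obtain $2\mathcal J/n\ge\frac1{45}(\pi_{a-1}-14\delta_a)\log q-K$. Substituting in \eqref{eq:master} proves \eqref{eq:n2}. For $a=1$ we have $t_1=0$, and \eqref{eq:n2} follows from \eqref{eq:n1}.
\end{IEEEproof}

\subsection{The main bounds}
Direct substitution in \eqref{eq:adm}, and its single-hop case, give
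\begin{equation}\label{eq:range}
\frac{P_{\min}}{\min\{L+1,\nu\}}\le\gamma^*\le4P_{\min}.
\end{equation}

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that, for all $N\ge2$, $L\ge1$ and $P_1,\dots,P_{L+1}\ge1$,
\[
C\le\tfrac12\log(N\gamma^*)+K .
\]
\end{theorem}

\begin{IEEEproof}
For bounded $N$, use \eqref{eq:range} and $C\le\frac12\log(1+NP_{\min})$. Otherwise define $\gamma$ by $\frac n2\log(N\gamma)=I(V;Y_{L+1})$.

Let $\mathcal I$ be an interval of at least two and at most $\lceil\nu\rceil$ hops. By data processing, Lemma \ref{lem:net} applies to the subnetwork formed by $\mathcal I$. Put $b=\frac1{45}\log q$, which is of order $\nu$. With $\theta=1$, \eqref{eq:n2} and \eqref{eq:n3} give
\[
\sum_{a\in \mathcal I}\frac\gamma{P_a}e^{bt_a}\le K_1\Bigl(1+\sum_{a\in \mathcal I}t_a\Bigr)
\]
for an absolute $K_1$. Maximizing over $t$ shows that $K_1t\le\frac x2e^{bt}+\frac{K_1}b\log\frac{2K_1}{bx}$ for all $x>0$. Taking $x=\gamma/P_a$, we obtain
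\[
\sum_{a\in \mathcal I}\frac\gamma{P_a}\le K_2\Bigl(1+\frac1\nu\sum_{a\in \mathcal I}u_a(\gamma)\Bigr)
\]
for an absolute $K_2\ge2$. This also holds for a single hop, since $N\gamma\le1+NP_a$.

An arbitrary interval splits into at most $1+|\mathcal I|/\nu$ such pieces. As $u_a\ge1$, it satisfies the same inequality with $2K_2$. Since $u_a$ is decreasing, $\gamma/(2K_2)$ is admissible.
\end{IEEEproof}

At fixed depth the constant in Theorem \ref{th:main} hides the improvement over cuts. The next bound recovers it, uniformly in the overall signal strength.

\begin{theorem}\label{th:fixed}
Fix $L$ and $A\ge1$. If $1\le P_\ell\le AP_{\min}$ for all $\ell$, then
\[
C\le\frac12\log\frac N{\sum_\ell1/P_\ell}+O_{L,A}\bigl((\log N)^{-1/4}\bigr).
\]
\end{theorem}

\begin{IEEEproof}
Again we may take $N$ large. Define $\gamma$ as above. We may assume $\gamma\sum_\ell1/P_\ell\ge1$, so that $\gamma/P_a\ge1/((L+1)A)$. For $\theta=1$, \eqref{eq:n3} gives $\kappa_a=O_L(1)$, and then \eqref{eq:n2} gives $t_a=O_{L,A}(1/\nu)$. Now take $\theta=\nu^{-1/2}$, sum \eqref{eq:n1} over $a$, and use \eqref{eq:n3}.
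\end{IEEEproof}

\section{Achievable rates and the gap}
\subsection{Amplify-and-forward}
Use a Gaussian input and let all relays amplify at full power. The power $p_\ell$ of $S_\ell$ satisfies $p_1=P_1$ and $p_{\ell+1}=P_{\ell+1}(p_\ell+1/N)/(p_\ell+1)$. So $1/p_{\ell+1}\le(1+1/p_\ell)/P_{\ell+1}$. The squared correlation of $x_1$ and $y_{L+1}$ is $\prod_\ell\frac{Np_\ell}{1+Np_\ell}\ge1-\sum_\ell\frac1{Np_\ell}$. Therefore (compare \cite{AJC})
\begin{equation}\label{eq:AF}
C\ge R_{\rm AF}\ge\frac12\log\max\Bigl\{1,\frac N\Omega\Bigr\},\qquad\Omega=\sum_{1\le a\le b\le L+1}\frac1{P_aP_{a+1}\cdots P_b}.
\end{equation}

\subsection{Cleaning part of the block at each hop}
\begin{theorem}\label{th:ach}
If $r_1\ge1$ and $r_2,\dots,r_{L+1}\ge1/N$, then $C\ge\frac12\log(N\gamma^*/10^5)$.
\end{theorem}

\begin{IEEEproof}
For $N<400$, decode-and-forward achieves $\frac12\log(1+P_{\min})$, which suffices by \eqref{eq:range}. Let $N\ge400$. We have $P_1,P_{L+1}\ge1$, and $P_\ell\ge N$ on the inner hops $2\le\ell\le L$. So $1/2$ is admissible, and $\gamma=\gamma^*/4$ lies in $[1/8,P_{\min}]$. Put
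\[
m_\ell=\min\{P_\ell/\gamma,\nu\}\ge1,\qquad p_\ell=m_\ell/16\ \ (\ell\le L),\qquad p_{L+1}=m_{L+1}/288 .
\]

Divide the block into $T=\lceil\nu\rceil$ equal lanes. Each lane carries its own message, using a unit-power Gaussian codebook of rate $\frac12\log(N/400)$. At inner hop $\ell$, the next $\min\{T,\lceil u_\ell(\gamma)\rceil\}$ lanes in cyclic order are \emph{read}. The transmitters scale each lane so that its codeword has power $N/36$ in $S_\ell$ if the lane is read, and $p_\ell$ otherwise.

On top of the lanes they send a common Gaussian codeword for one further message, with power $P_\ell/3$ in $S_\ell$. Each receiver decodes and subtracts this word first. A relay then decodes and regenerates the lanes that were read, and forwards the others linearly. The destination decodes all lanes. We analyse each step assuming earlier decisions are correct.

\emph{Noise.} Suppose a lane is not read on an interval $\mathcal I$ of inner hops. Then $|\mathcal I|\le\sum_{\mathcal I}u_\ell\le T-1<\nu$. By \eqref{eq:adm},
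\[
\sum_{\mathcal I}1/m_\ell\le\sum_{\mathcal I}(\gamma/P_\ell+1/\nu)\le3 .
\]
Relative to the codeword, each unread hop adds noise of variance $1/(Np_\ell)$. A relay reading the lane sees a further $36/N$. The total at any decoder is at most $(16+48+288)/N<400/N$, so the lane is decodable.

\emph{Power.} To produce level $p$ in a lane, a relay needs $f$ to have power at most $(1+1+16)p$. This is at most $P_\ell/2$ for each level used at a hop $\ell\ge2$. Also $p_1\le P_1/2$. All power constraints thus hold with slack.

\emph{The common message.} Noise plus interference is at most $2m_\ell$ in unread lanes and at most $N$ in read lanes. The latter occupy at most a fraction $(u_\ell+1)/\nu$ of the block. Hop $\ell$ therefore supports the rate
\[
\frac12\log\frac{P_\ell}{6m_\ell}-\frac{u_\ell+1}2\ge\frac12\log\frac\gamma{6e(e+1)}>\frac12\log\frac\gamma{61}.
\]
If the last number is negative, we omit the common message.

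There are finitely many decoding steps, so the error probability vanishes as $n\to\infty$. A node stays silent if its word exceeds the energy limit, an event of vanishing probability. The total rate is at least $\frac12\log\frac{N\gamma^*}{4\cdot61\cdot400}$.
\end{IEEEproof}

\subsection{Comparison}
\begin{corollary}
\begin{enumerate}
\item If $r_1\ge1$ and all other gains are at least $1/N$, then \eqref{eq:main} holds. For given $N$ and $L$, the supremum over this class of the gap to the cut-set bound is $\frac12\log\min\{L,\log N\}+O(1)$.
\item For $L=2$ and all $N$ and gains, the best bound in Theorem \ref{th:cut} is within $2.41$ bits of $R_{\rm AF}$.
\item For $L=2$ and $P_1=P_2=P_3=P$, as $N,P\to\infty$ at any relative speed, $C=\frac12\log(NP/3)+o(1)$, while the cut-set bound is $\frac12\log(NP)+o(1)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The cut-set bound is at most $\frac12\log(1+NP_{\min})$. We claim that it is at least $\frac12\log(1+N(P-1))$ when all $P_\ell=P\ge1$. Take Gaussian inputs, independent across layers, with correlation $1-1/P$ within each layer. Twice the value of a cut is the logarithm of a product over hops, whose first factor is $1+k_1P$. If consecutive layers have $k$ and $k'$ relays on the destination side, the formula for $\psi$ shows that their factor is at least
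\[
1+k'\,\frac{(1-k/N)(P-1)}{1+k(P-1)},
\]
where $k'=N$ for the last hop. By induction the product up to this hop is at least $1+k'(P-1)$, proving the claim.

1) Theorems \ref{th:main} and \ref{th:ach} give \eqref{eq:main}, and \eqref{eq:range} bounds the gap from above. If all $P_\ell=P\ge N$, then \eqref{eq:adm} and \eqref{eq:range} give $\gamma^*/P\le\frac1{L+1}+\frac2\nu$. The claim then bounds the gap from below.

2) With $s=\rho/(1-\rho)$ we have $\psi(N-k,\rho)=\frac{(N-k)(1+Ns)}{(1+s)(1+ks)}$, so $\Psi(k)\le N^2/(k+1)$. Choose $a\le b$ minimizing $\pi=P_a\cdots P_b$. For $\ell\le L$ take $k_\ell=0$ if $\ell<a$, $k_\ell=N$ if $\ell\ge b$, and $k_\ell=\lfloor NP_{\ell+1}\cdots P_b\rfloor$ otherwise. Minimality ensures $k_\ell\le N$. In Theorem \ref{th:cut}, hop $a$ contributes at most $\log(1+N\pi)$, hops $a+1,\dots,b$ at most $\log2$ each, and the others nothing. Since $\pi\le6/\Omega$, the gap to \eqref{eq:AF} is at most $\frac12\log_228<2.41$ bits.

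3) Combine Theorem \ref{th:fixed}, \eqref{eq:AF} and the claim.
\end{IEEEproof}

\section{Conclusion and future directions}
We found the capacity of symmetric layered Gaussian networks within an absolute constant, for every depth, width and gain profile with $r_1\ge1$ and the other gains at least $1/N$. In this class noise accumulation is a real loss, but it never costs more than $\frac12\log\log N+O(1)$.

We have not optimized the constants. The constant in Theorem \ref{th:main} is large, and Theorem \ref{th:fixed} is informative only for very large $N$. We do not claim that Theorem \ref{th:main} is tight when inner gains are below $1/N$, where our scheme cannot read a lane in one hop. General profiles of weak gains, and unequal gains within a hop, are natural next questions.

\appendices

\section{A conditional central limit theorem}\label{ap:clt}
The block length tends to infinity before $N$ does, and the gains are unbounded. We therefore need a Gaussian approximation whose error per coordinate depends on neither dimension nor moments. Averaging over the strength of side information, as we do here, is the pinning idea of \cite{Mon,El}.

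\begin{lemma}\label{lem:clt}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ and square integrable in $\mathbb R^d$, let $\bar\xi=m^{-1/2}\sum_i\xi_i$, and let $v_*\ge\epsilon^2>0$. For $\kappa\ge1$ put $G_i=\xi_i+\sqrt{v_*/\kappa}\,W_i$, $G=(G_i)_i$ and $Q_\kappa=\E\Cov(\xi_1\mid G_1)$. Then
\[
\mathcal D_\kappa:=\tfrac12\log\det(I+Q_\kappa/\epsilon^2)-I(\bar\xi;\bar\xi+\epsilon W\mid G)
\]
is nonnegative, and $\int_1^2\mathcal D_\kappa\,d\kappa\le(v_*/\epsilon^2)^3d/m$.
\end{lemma}

\begin{IEEEproof}
Scale so that $v_*=1$; then $Q_\kappa\preceq I$. Put $Q=Q_\kappa$, $e=\bar\xi-\E[\bar\xi\mid G]$ and $O=\sqrt s\,e+W$. The linear estimate of $e$ from $O$ has error $(I+sQ)^{-1}(e-\sqrt sQW)$. By (F1) and Pythagoras,
\begin{equation}\label{eq:def}
\mathcal D_\kappa=\frac12\int_0^{1/\epsilon^2}\E\bigl|(I+sQ)^{-1}\E[e-\sqrt sQW\mid G,O]\bigr|^2ds .
\end{equation}

Let $O_i=\sqrt{s/m}\,\xi_i+W$, with the same $W$ for all $i$. Put $\Delta_i=\E[\xi_i\mid G_i,O_i]-\E[\xi_i\mid G_i]$. Conditioning first on $G$, $O_i$ and all $\xi_j$ with $j\ne i$ shows that $e$ may be replaced by $\bar\Delta=m^{-1/2}\sum_i\Delta_i$ in \eqref{eq:def}.

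The pair $(G_i,O_i)$ is equivalent to one observation of precision $\kappa+s/m$. So $\E|\Delta_i|^2=\tau_\kappa:=\tr(Q_\kappa-Q_{\kappa+s/m})$. Since $\tr Q_\kappa$ is nonincreasing and lies in $[0,d]$, we have $\int_1^2\tau_\kappa\,d\kappa\le sd/m$. Given $W$ the $\Delta_i$ are independent, and hence $\E|\bar\Delta-\E[\bar\Delta\mid W]|^2\le\tau_\kappa$.

Next, $\E[\bar\Delta\mid W]=-\sqrt m\,\E[e'\mid W]$, where $e'=\xi_1-\E[\xi_1\mid G_1,O_1]$ is centred and $\E|e'|^2\le d$. Orthogonality to $O_1$ gives $\E[e'W^T]=-\sqrt{s/m}\,Q_{\kappa+s/m}$. Also, $e'$ is a function of $\xi_1$ and of the combined Gaussian noise, whose squared correlation with $W$ is at most $s/m$. The Hermite components of $\E[e'\mid W]$ of degree at least two thus have energy at most $(s/m)^2d$. Adding the orthogonal parts gives
\[
\E|\bar\Delta-\sqrt sQW|^2\le\tau_\kappa+s\|Q_\kappa-Q_{\kappa+s/m}\|_2^2+s^2d/m\le(1+s)\tau_\kappa+s^2d/m .
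\]
The average over $\kappa\in[1,2]$ is at most $(s+2s^2)d/m$. Insert this in \eqref{eq:def}.
\end{IEEEproof}

\section{Construction of $\Pi$ and $M$, and proof of \eqref{eq:linA}}\label{ap:lin}
Put $k=q^{64}$, $m=q^{51}$, $\epsilon=q^{-2}$ and $v=q^{12}/\kappa$, where $\kappa\in[1,2]$ is chosen below. We first sample relays with replacement. Let $\lambda_j$ be independent uniform labels in $\{1,\dots,N\}$, and define
\[
\xi_j=\bigl(S+Z_j,\ f_{\lambda_j}(S+Z_j)\bigr)\in\mathbb R^{2n},\qquad\xi^{(k)}=k^{-1/2}\sum_{j\le k}\xi_j .
\]
Call $\xi^{(k)}$ a \emph{batch}. Put $G=\xi^{(k)}+\sqrt vW$ and
\[
Q(S)=\E[\Cov(\xi^{(k)}\mid G,S)\mid S],\qquad\hat Q=\E[Q(S)\mid g].
\]
Both matrices are at most $vI$, and their upper left $n\times n$ blocks are at most $I$.

\emph{Step 1: $g$ nearly determines $Q(S)$.} Write $g$ as the average of two observations $g_1,g_2$ of $x$ with independent noises of variance $2q^2$. Then $g$ is sufficient for the pair. Put $e=\xi^{(k)}-\E[\xi^{(k)}\mid G,S]$ and $e_1=\xi^{(k)}-\E[\xi^{(k)}\mid G,g_1]$. By (F1),
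\[
\int_1^2\E|e-e_1|^2d\kappa\le2q^{12}I(S;\xi^{(k)}\mid g_1)\le2nq^{14}k/N .
\]
Orthogonality gives $Q(S)=-\sqrt v\,\E[eW^T\mid S,g_1]$. Define $\Phi(\xi^{(k)},g_1)=-\sqrt v\,\E[e_1W^T\mid\xi^{(k)},g_1]$. Bessel's inequality yields
\[
\E\|Q(S)-\E[\Phi\mid S,g_1]\|_2^2\le v\,\E|e-e_1|^2,\qquad\E\|\Phi\|_2^2\le2nv^2 .
\]
From $g_2$ one can simulate $\lfloor N/(2q^2)\rfloor$ conditionally independent copies of $S+Z$, hence $\lfloor N/(2q^2k)\rfloor$ batches. Averaging $\Phi$ over them estimates $Q(S)$, and $\hat Q$ is at least as good an estimate. Consequently
\begin{equation}\label{eq:Qhat}
\int_1^2\E\|Q(S)-\hat Q\|_2^2\,d\kappa\le Knq^{26}k/N\le Knq^{-150}.
\end{equation}

\emph{Step 2: one group.} A \emph{group} consists of $m$ batches, independent given $S$. Let $\bar\xi$ be their normalized sum and $\mathbf G$ the list of their noisy versions. Given $S$, Lemma \ref{lem:clt} applies with bound $2nq^{48}/m=2nq^{-3}$. By Markov's inequality and \eqref{eq:Qhat}, we can fix $\kappa$ so that
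\begin{equation}\label{eq:kappa}
\E\mathcal D_\kappa\le Knq^{-3},\qquad\E\|Q(S)-\hat Q\|_1\le Knq^{-75}.
\end{equation}

Let $\Pi$ project on the eigenspaces of $I-\hat Q_{11}$ with eigenvalue above $q^{-3}$, and put
\[
M=\hat Q_{21}(\hat Q_{11}+\epsilon^2I)^{-1}\Pi^\perp .
\]
Since $\|\hat Q_{21}\|\le\sqrt v$, we have $\|M\|\le2q^6$. Let $U=(U_1,U_2)=\bar\xi+\epsilon W$, and define
\[
\hat z_\circ=\Pi^\perp(U_1-\sqrt{mk}\,S),\qquad R_\circ=U_2-MU_1 .
\]
Given $g$, the vector $U-\E[\bar\xi\mid\mathbf G,S]$ has covariance $\hat Q+\epsilon^2I$. Hence
\[
\E\,D\bigl(\mathsf P_{U\mid\mathbf G,S,g}\,\big\|\,\cN(\E[\bar\xi\mid\mathbf G,S],\hat Q+\epsilon^2I)\bigr)\le\E\mathcal D_\kappa+\frac{\E\|Q(S)-\hat Q\|_1}{2\epsilon^2}\le Knq^{-3}.
\]
Under this Gaussian law, $\hat z_\circ$ and $R_\circ$ are independent, by the choice of $M$. The covariance $\Sigma_\circ$ of $\hat z_\circ$ is at least $1-q^{-3}$ on the range of $\Pi^\perp$. Data processing and the chain rule give, on that range,
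\[
h(\hat z_\circ\mid R_\circ,S,g)\ge h(\hat z_\circ\mid R_\circ,\mathbf G,S,g)\ge\tfrac12\E\log\det(2\pi e\Sigma_\circ)-Knq^{-3}.
\]
Given $(S,g)$ we have $\hat z_\circ\sim\cN(0,(1+\epsilon^2)\Pi^\perp)$. It follows that
\begin{equation}\label{eq:group}
\E\,D\bigl(\mathsf P_{\hat z_\circ\mid R_\circ,S,g}\,\|\,\cN(0,\Pi^\perp)\bigr)\le Knq^{-3}.
\end{equation}

\emph{Step 3: the actual relays.} Conditioning on the labels increases \eqref{eq:group} by at most $mk\log N$, which is negligible for large $n$. The labels are distinct with probability at least $1/2$, since $(mk)^2\le N$. So \eqref{eq:group} holds on average over all sets of $mk$ distinct relays. We can therefore partition the layer into $J=N/(mk)$ groups whose divergences $D_i$ in \eqref{eq:group} have average at most $Knq^{-3}$.

Their pairs $(\hat z_i,R_i)$ are independent given $(x,g)$. We may realize $\hat y-\Pi^\perp x=J^{-1/2}\sum_i\hat z_i$ and $R=J^{-1/2}\sum_iR_i$. Condition on all the $R_i$ and apply (F3). Since second moments agree on average,
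\begin{equation}\label{eq:half}
\E\,D\bigl(\mathsf P_{\hat y\mid R,x,g}\,\|\,\cN(\Pi^\perp x,\Pi^\perp)\bigr)\le J^{-1}\sum_iD_i\le Knq^{-3}.
\end{equation}

\emph{Step 4: simulating $R$.} This step is an information-constrained transport argument in the spirit of \cite{BWO,Liu}. Let $\mathsf K(\cdot\mid g,g')$ be the law $R$ would have if the input were $g'$, with $\Pi$ and $M$ unchanged.

For fixed $g$, sufficiency shows that $R_i$ is the output of a fixed channel with input $x/\sqrt J+z_i$, where $z_i$ is the normalized noise sum of group $i$. Let $\mu$ be the law of $z_i$ given $(R_i,x,g)$, and let $\Delta=(g'-x)/\sqrt J$. Replacing $x$ by $g'$ multiplies the density of $R_i$ by
\[
e^{-|\Delta|^2/2}\int e^{\langle\Delta,z\rangle}\mu(dz).
\]
Given $g$, the vector $\Delta$ is independent of $\mu$. The logarithm of the integral is convex in $\Delta$, so removing $\Pi\Delta$ from it can only decrease its mean. What remains is $\Pi^\perp\Delta=\beta w$, with $\beta^2=q^2/J$ and $w\sim\cN(0,\Pi^\perp)$.

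Apply (F2) to the conditional law of $\hat z_i$. This couples $z\sim\mu$ to $z'\sim\cN(0,\Pi^\perp)$ so that, on average over $\mu$,
\[
\E|\Pi^\perp z-z'|^2\le2\epsilon^2n+4D_i .
\]
With $n'=\E\rank\Pi^\perp$, this means $\E\langle z,z'\rangle\ge n'-\epsilon^2n-2D_i$. Realize $w=\beta z'+\sqrt{1-\beta^2}\,\Pi^\perp w''$. Using the law of $z$ given $w$ in (F4), and then data processing, we get
\[
\E\log\int e^{\beta\langle w,z\rangle}\mu(dz)\ge\beta\,\E\langle w,z\rangle-I(w;z\mid R_i,x,g)\ge\beta^2(n'-\epsilon^2n-2D_i)+\frac{n'}2\log(1-\beta^2).
\]
Now $\E|\Delta|^2\le n\theta/J+\beta^2n'$ and $\beta^2\le1/2$. The expected divergence between the two laws of $R_i$ is therefore at most
\[
\frac{n\theta}{2J}+\beta^2(\epsilon^2n+2D_i)+\frac{n\beta^4}2 .
\]
The groups are independent under both inputs. Summing over them and using data processing gives $\E D(\mathsf P_{R\mid x,g}\|\mathsf K(\cdot\mid g,g'))\le n\theta/2+Kn/q$. Adding \eqref{eq:half} proves \eqref{eq:linA}.

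\section{The rank of $\Pi$: proof of \eqref{eq:linB}}\label{ap:rank}
The idea is that each direction in which $G$ reveals relay noise yields an additive statistic. A much shorter noisy sum determines that statistic accurately, and so must carry its entropy.

Fix $S=s$ in Steps 1 and 2. Put $z=k^{-1/2}\sum_{j\le k}Z_j$, $\sigma=\E[z\mid G]$ and $F=\E[\sigma z^T]=I-Q_{11}(s)$. Let $r(s)$ count the eigenvalues of $F$ above $q^{-3}/2$. Define $\varphi_j=\sqrt k\,\E[\sigma\mid\xi_j]$. These vectors are i.i.d.\ and centred. Symmetry and orthogonality give
\[
\E|\varphi_j|^2\le\E|\sigma|^2\le n,\qquad\E[\varphi_jZ_j^T]=F .
\]
Let $p=q^{54}$, $\zeta=p^{-1/2}\sum_{j\le p}\varphi_j$ and $G'=\xi^{(p)}+qW'$.

\emph{Step 1: $G'$ nearly determines $\zeta$.} Write the noise in $G$ as $W=\alpha W'+\sqrt{1-\alpha^2}\,W''$, with $\alpha^2=pq^2/(kv)$. Then $G-\sqrt{p/k}\,G'$ is independent of $(\xi_1,\dots,\xi_p,W')$. So $\sigma'=\E[\sigma\mid\xi_1,\dots,\xi_p,W']$ is a function of $G'$.

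Decompose $\sigma$ orthogonally by its Hoeffding degree $i$ in $\xi_1,\dots,\xi_k$, as in \cite{DKS}, and by its Hermite degree $j$ in $W$. By symmetry, $\sigma'$ retains the fraction $\binom pi\binom ki^{-1}\alpha^{2j}\le(p/k)^i\alpha^{2j}$ of the energy of component $(i,j)$. Component $(0,0)$ vanishes, and component $(1,0)$ of $\sigma'$ is $\sqrt{p/k}\,\zeta$. Hence
\[
\E|\zeta-\sqrt{k/p}\,\sigma'|^2\le n\max\{p/k,\ q^2/v\}\le2nq^{-10}.
\]
Put $\tilde\zeta=\zeta+q^{-5}\tilde W$. Data processing and (F1) give
\begin{equation}\label{eq:r1}
I(\xi^{(p)};G')\ge I(\tilde\zeta;G')=I(\zeta;\tilde\zeta)-I(\zeta;\tilde\zeta\mid G')\ge I(\zeta;\tilde\zeta)-n .
\end{equation}

\emph{Step 2: $\zeta$ has large entropy.} Apply Lemma \ref{lem:clt} to $\varphi_1,\dots,\varphi_p$ with $v_*=q^8$ and $\epsilon=q^{-5}$. It gives a noisy observation $O$ of $\varphi_1$, with noise variance at least $q^8/2$, such that
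\[
I(\zeta;\tilde\zeta)\ge\tfrac12\log\det(I+q^{10}Q')-n,\qquad Q'=\E\Cov(\varphi_1\mid O).
\]
Here we used that removing the conditioning can only increase $h(\tilde\zeta)$.

Since $Z_1$ is standard Gaussian, $Q'\succeq BB^T$ for $B=\E[(\varphi_1-\E[\varphi_1\mid O])Z_1^T]$. By (F2) and (F1), $\E|\E[Z_1\mid O]|^2\le2nq^{-8}$. Therefore
\[
\|F-B\|_1=\bigl\|\E[\varphi_1\E[Z_1\mid O]^T]\bigr\|_1\le\sqrt2\,nq^{-4}.
\]
The $\ell_1$ distance between the ordered singular values of two matrices is at most their nuclear distance. So at least $r(s)-6n/q$ singular values of $B$ exceed $q^{-3}/4\ge q^{-4}$. With \eqref{eq:r1} this gives $r(s)\log q\le I(\xi^{(p)};G'\mid S=s)+Kn$.

The same comparison of singular values gives $\rank\Pi\le r(S)+2q^3\|Q(S)-\hat Q\|_1$. The first $n$ coordinates of $G'$ contribute at most $n$ to the mutual information. Write $f^{(p)}$ for the last $n$ coordinates of $\xi^{(p)}$. By \eqref{eq:kappa},
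\begin{equation}\label{eq:r2}
\E[\rank\Pi]\log q\le I(f^{(p)};f^{(p)}+qW\mid S)+Kn .
\end{equation}

\emph{Step 3: comparison with the whole layer.} Let $\mathcal W=I(x';x'+qW\mid x)$. Conditioning the information in \eqref{eq:r2} on the labels changes it by at most $p\log N\le n$.

Apply (F3), given $S$, to a uniformly random partition of the layer into sets of size $p$. It shows that the average of this information over distinct labels is at most $\mathcal W$. In the same way, the average over single relays of $I(f_j;f_j+qW\mid S)$ is at most $\mathcal W$.

A label is repeated with probability at most $p^2/N$. On that event the information is at most the sum of $p$ single-relay terms, and each label is still uniform. Its contribution is thus at most $p^3\mathcal W/N\le\mathcal W$. The right side of \eqref{eq:r2} is therefore at most $2\mathcal W+Kn$. This proves \eqref{eq:linB} and completes the proof of Lemma \ref{lem:lin}.

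\end{document}
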